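# Forecasting the discovery probability without a prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $[m:k]$–discovery is the probability that observation $n+m+1$ belongs to a species seen $k$ times among the first $n+m$. An estimate of it based on the first $n$ observations is a forecast of an event, often a rare one, and is naturally judged by the logarithmic score. We determine how well this forecast can be made for all discrete populations at once. For every fixed $k$, and for every fixed finite set of frequencies, the minimax Kullback–Leibler risk is $n^{-\beta(\rho)}$ up to powers of $\log n$. Here $\rho=1+m/n$, and the result is uniform in $0\le m\le n\log n$. The exponent does not depend on the frequencies and is the value of an explicit obstacle problem for subharmonic functions. It satisfies $1/\rho<\beta(\rho)\le\rho/(2\rho-1)$ for $\rho>1$, and $\rho\beta(\rho)\to4\pi/(4+\pi)$ as $\rho\to\infty$. Consequently, the rate $1/n$ holds up to logarithmic factors only while $m=O(n\log\log n/\log n)$. Moreover, for $k=0$ the Good–Toulmin estimator is suboptimal by a power of $n$ at every fixed ratio $m/n\in(0,1)$. By contrast, under a two–parameter Poisson–Dirichlet prior the Bayes estimator has posterior risk $O(1/n)$ at every fixed positive ratio.

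*Key words and phrases:* Discovery probability; Good–Toulmin estimator; Logarithmic score; Minimax risk; Obstacle problem; Two–parameter Poisson–Dirichlet process.

## 1 Introduction

Individuals are drawn independently from a population whose species have unknown proportions $p_i$. Let $N_{i,n}$ be the number of times species $i$ occurs in the first $n$ draws. Favaro et al. (2012) considered the problem of estimating, from a basic sample of size $n$, the $[m:k]$*–discovery*

$$U_{n+m}(k)=\sum_i p_i\,\mathbb 1\{N_{i,n+m}=k\}.\tag{1}$$

This is the probability that, after $m$ further draws, the next one falls on a species recorded exactly $k$ times. They computed its posterior mean under Gibbs–type priors. They also pointed out that frequentist estimators were available only for $m=0$ (Good, 1953) or for $k=0$ (Good and Toulmin, 1956), and that the latter becomes unstable when $m$ is large relative to $n$.

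The events in question are of interest because they are rare, and squared error is poorly suited to rare events: it hardly distinguishes a forecast of $10^{-3}$ from a forecast of $10^{-6}$. The logarithmic score does, and the posterior mean is the Bayes rule for this score as well. This suggests a question. *Under the logarithmic score, how accurately can the $[m:k]$–discovery be forecast when no prior is trusted, and how does the answer depend on $m$ and $k$?*

The existing theory concerns other losses or the case $m=0$. For $m=0$ and squared error, see Rajaraman et al. (2017) and Yi and You (2026a,b), who obtain the exact minimax constant for $k=0$ and the minimax order for all $k$. Kullback–Leibler loss has been studied for estimating the whole distribution of the next draw, which again corresponds to $m=0$ (Orlitsky and Suresh, 2015; Han et al., 2025). Mossel and Ohannessian (2019) show that $U_n(0)$ cannot be consistently estimated in relative error without assumptions.

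For $m\ge1$, attention has focused on the *number* of new species. Orlitsky et al. (2016) identify the prediction horizon $n\log n$, Hao and Li (2020) treat multiplicities, and Favaro and Naulet (2023) treat regularly varying populations. The closest work to ours is Polyanskiy and Wu (2019). With $\rho=1+m/n$ fixed, they show that the normalized minimax squared error for the number of new species is $n^{-\min\{1,2/\rho\}}$, up to logarithmic factors. In particular, extrapolation up to $m=n$ costs nothing in rate. We know of no corresponding result for the logarithmic score.

We show that this score has its own exponent $\beta(\rho)$, common to all fixed frequencies. It lies below $1$ for every $\rho>1$, so there is no proportional range of free extrapolation. The reason is that an error has to be compared with the size of the discovery probability, and this size also governs the noise in the frequency counts. The exponent is the outcome of the competition between the two effects.

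Our proof uses the duality between linear estimators and pairs of indistinguishable populations, together with generating functions in the complex plane. We take this strategy from Polyanskiy and Wu (2019), who build on Donoho and Liu (1991). Adaptation to the unknown size of the target is in the spirit of Lepski (1990). The new ingredients are the obstacle problem, its asymptotic solution, and the use of the extension theorem of Ohsawa and Takegoshi (1987) to turn subharmonic functions into hard populations.

Section 2 defines the exponent, states the main results and makes the comparison with the two–parameter Poisson–Dirichlet model. Section 3 evaluates the bounds for a genomic design. All proofs are in the Appendix.

## 2 Minimax estimation of the $m$–step $k$–discovery

### 2.1 Preliminaries

A *population* is any discrete probability measure $P$ on $[0,1]$, with finitely or countably many atoms. The atoms are species labels, their masses are the $p_i$, and $X_1,X_2,\ldots$ are i.i.d. from $P$. We write $\ell_j$ for the number of species with frequency $j$ in $X_1,\ldots,X_n$.

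Fix a finite nonempty set $A$ of nonnegative integers, and put

$$\tau=\max A,\qquad U_{n+m}(A)=\sum_{k\in A}U_{n+m}(k).$$

The choice $A=\{k\}$ gives (1). The choice $A=\{0,\ldots,\tau\}$ gives the cumulative discovery that Favaro et al. (2012) use to determine sample sizes.

If an event has probability $x$, the forecast $q$ has expected excess logarithmic loss

$$\mathrm{kl}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}.$$

Our object is

$$R_{n,m}(A)=\inf_q\sup_P\ \mathbb E_P\,\mathrm{kl}\big(U_{n+m}(A),\,q(X_1,\ldots,X_n)\big),\tag{2}$$

where the infimum runs over all estimators with values in $[0,1]$.

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$ and $D=\{z\in\mathbb H:|z-1|\le1\}$. For $\rho\ge1$, call a pair $(a,u)$ *feasible* if $a\in[0,1/\rho]$, the function $u$ is subharmonic on $\mathbb H$, and

$$u(z)\le-a\min\{\operatorname{Re}z,\rho\},\qquad z\in\mathbb H,\tag{3}$$

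$$u(z)\le-\tfrac12-\tfrac a2\,(1-|z-1|^2),\qquad z\in D.\tag{4}$$

Define

$$\beta(\rho)=\inf\{-2u(\rho)-a\rho:\ (a,u)\text{ feasible}\}.\tag{5}$$

To interpret (5), think of $n^{u}$ as the modulus of the Laplace transform of the difference between two populations. Condition (3) expresses that both have total mass at most one and discovery probability at most $n^{-a\rho}$. Condition (4) expresses that their difference is hidden by sampling noise. Confusing them costs the squared difference of their discovery probabilities divided by their size, which is $n^{2u(\rho)+a\rho}$.

**Lemma 1.** *The function $\beta$ is nonincreasing and takes values in $[0,1]$. For $1\le\rho\le\rho'\le2\rho$ one has $\beta(\rho)\le\beta(\rho')+10(1-\rho/\rho')$.*

### 2.2 Main results

The first result identifies $\beta$ as the minimax exponent.

**Theorem 1.** *For every finite nonempty $A$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $0\le m\le n\log n$,*

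$$(\log n)^{-C}\,n^{-\beta(1+m/n)}\ \le\ R_{n,m}(A)\ \le\ (\log n)^{C}\,n^{-\beta(1+m/n)}.\tag{6}$$

The estimator giving the upper bound is a function of $n$, $m$ and the frequency counts. It requires no knowledge of the number of species or of their tail behaviour. The lower bound applies to all procedures, including Bayes and empirical Bayes ones.

The second result describes the exponent.

**Theorem 2.** *(i) One has $\beta(1)=1$ and, for every $\rho>1$,*

$$\frac1\rho<\beta(\rho)\le\min\Big\{\frac{\rho}{2\rho-1},\frac2\rho\Big\}.$$

*In particular, $\beta(\rho)=1-(\rho-1)+O((\rho-1)^2)$ as $\rho\downarrow1$.*

*(ii) As $\rho\to\infty$,*

$$\beta(\rho)=\frac{4\pi}{4+\pi}\cdot\frac1\rho+O(\rho^{-2}).$$

Together with Lemma 1, the theorems give three conclusions for fixed $A$ and $m=m_n\le n\log n$.

1. The quantity $nR_{n,m}(A)$ is bounded by a power of $\log n$ if and only if $m=O(n\log\log n/\log n)$.
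2. If $m/n\to\rho-1<\infty$, then $R_{n,m}(A)=n^{-\beta(\rho)+o(1)}$.
3. If $m/n\to\infty$ and $m=o(n\log n/\log\log n)$, then
$$\log R_{n,m}(A)\sim-\frac{4\pi}{4+\pi}\,\frac{n\log n}{m}.$$

The strict inequality $\beta(\rho)>1/\rho$ has a consequence for the Good–Toulmin estimator of $U_{n+m}(0)$,

$$\check U_{n+m}(0)=\frac1n\sum_{j\ge1}j\Big(-\frac mn\Big)^{j-1}\ell_j.\tag{7}$$

We truncate it to $[1/n,1-1/n]$, so that its logarithmic loss is finite.

**Proposition 3.** *Let $m/n$ stay in a compact subset of $(0,1)$, and put $\rho=1+m/n$. For some $C$ and all large $n$, the worst–case Kullback–Leibler risk of the truncated estimator (7) is at least $(\log n)^{-C}n^{-1/\rho}$.*

Thus (7) misses the minimax rate by a power of $n$ within the very range where its coefficients are bounded.

**Remark 1.** We have no closed form for $\beta$ at a general $\rho$, and we have not optimized the powers of $\log n$ in (6). The coefficients of the optimal estimator solve a system of linear inequalities, namely (12) below. We prove that this system has a solution, but do not study its numerical computation. □

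### 2.3 The two–parameter Poisson–Dirichlet process

Let $\widehat U_{n+m}(A)$ be the posterior mean of $U_{n+m}(A)$ under a Poisson–Dirichlet prior with fixed parameters $\sigma\in(0,1)$ and $\theta>-\sigma$. It is a sum of the closed form estimators of Favaro et al. (2012).

**Proposition 4.** *Let $m/n\to\rho-1\in(0,\infty)$. There is a constant $C$ such that, for all large $n$ and every basic sample, the posterior expectation of $\mathrm{kl}(U_{n+m}(A),\widehat U_{n+m}(A))$ is at most $C/n$. The worst–case risk of $\widehat U_{n+m}(A)$ over all populations is bounded away from zero.*

This measures what the prior contributes. At $m=0$, Theorem 1 shows that the rate $1/n$ is available without it, up to logarithmic factors. At any positive ratio $m/n$, the model claims an accuracy that no procedure can guarantee for all populations, and the gap is $n^{1-\beta(\rho)+o(1)}$.

## 3 An illustration with a genomic design

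For the aerobic *Naegleria gruberi* library, Favaro et al. (2012) have $n=959$ sequenced tags and report discovery estimates for six values of $m$. Table 1 gives the bounds of Theorem 2 at these ratios.

*Table 1: Bounds on the minimax exponent for $n=959$, rounded outwards.*

| $m$ | 250 | 500 | 750 | 1000 | 1250 | 1500 |
|---|---|---|---|---|---|---|
| lower bound on $\beta$ | 0.79 | 0.65 | 0.56 | 0.48 | 0.43 | 0.38 |
| upper bound on $\beta$ | 0.83 | 0.75 | 0.70 | 0.67 | 0.64 | 0.63 |

The exponent is already well below one when the sample is enlarged by about a quarter. The entries describe rates at these ratios. They are not error bars for this dataset, since the logarithmic factors in (6) matter at such a sample size.

## 4 Appendix

Put $L=\log n$, $s=n+m$, $\lambda_i=np_i$ and $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. In the proof of Theorem 1, constants depend only on $A$. We write $x\lesssim y$ if $x\le L^Cy$ for all sufficiently large $n$. Note that $\rho\le1+L\lesssim1$.

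Let $d(x,y)=x\log(x/y)-x+y$, so that $\mathrm{kl}(x,q)=d(x,q)+d(1-x,1-q)$. We use the elementary inequalities

$$(\sqrt x-\sqrt y)^2\le d(x,y)\le C\{1+\log_+(x/y)\}(\sqrt x-\sqrt y)^2.\tag{8}$$

The first shows that $|x-q|\ge h$ implies $\mathrm{kl}(x,q)\ge h^2/\{4(x+h)\}$.

We also use the extended maximum principle (Ransford, 1995, Section 3.6). On the domains considered below, it says that a subharmonic function that is bounded above is nonpositive if its upper limits are nonpositive at all but finitely many boundary points.

### Proof of Lemma 1

By (3), the objective in (5) is at least $a\rho\ge0$. The pair $a=1/(2\rho-1)$, $u\equiv-a\rho$ is feasible, so $\beta(\rho)\le\rho/(2\rho-1)\le1$.

The function $\operatorname{Re}(1/z)$ vanishes on the imaginary axis, equals $1/2$ on the circle $|z-1|=1$, and is at least $1/2$ on $D$. Applying the maximum principle to $u+\operatorname{Re}(1/z)$ gives, for every feasible pair,

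$$u(z)\le-\operatorname{Re}(1/z),\qquad z\in\mathbb H\setminus D.\tag{9}$$

Let $t=\rho/\rho'\le1$ and $v(z)=1-|z-1|^2=2\operatorname{Re}z-|z|^2$. Then $tD\subset D$ and $v(tz)\ge tv(z)$. So if $(a,u)$ is feasible for $\rho$, then $(ta,u(t\,\cdot))$ is feasible for $\rho'$ and has the same objective. This proves monotonicity.

Conversely, let $(a,u)$ be feasible for $\rho'$, and let $t\ge1/2$. For $z\in D$, either (4) or (9) applies at $z/t$, and in both cases $u(z/t)\le-t/2-av(z/t)/2$. Moreover,

$$v(z/t)=v(z)/t-(1-t)|z|^2/t^2,\qquad |z|\le2,\qquad a/t\le1.$$

Hence $(a/t,\ u(\cdot/t)-5(1-t))$ is feasible for $\rho$. Its objective exceeds that of $(a,u)$ by $10(1-t)$. □

### Proof of Theorem 1: upper bound

Write $\varepsilon=n^{-\beta(\rho)}\ge1/n$ and $\alpha=1-1/L$. Call an event *negligible* if its probability tends to zero faster than every power of $n$, uniformly in $P$ and $m$.

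Independent Poisson counts with means $np_i$, conditioned to have total $n$, have the law of $(N_{i,n})$. The conditioning event has probability at least $1/(3\sqrt n)$. So an event concerning these counts is negligible if it is negligible for independent Poisson counts, and the same holds at sample size $s$. All moments in Steps 2–4 are computed for Poisson counts.

By Bernstein's inequality, a sum of independent terms bounded by $b$, with total variance $v$, lies within $C(L\sqrt v+L^2b)$ of its mean outside a negligible event.

*Step 1: approximating an exponential.* Let $r\ge1$ and $\mu=n^{-ar}$, with $a\in[0,1/r]$. Put

$$w(\lambda)=1+e^{-r\lambda}/\mu=1+e^{-r(\lambda-aL)},\qquad\omega=\sqrt\mu\;n^{-\beta(r)/2}.$$

Then

$$e^{-x\lambda}\le n^{-a\min\{x,r\}}\,w(\lambda),\qquad x,\lambda\ge0.\tag{10}$$

Define

$$\Phi_j=\inf_{0<y\le1}y^{-j}n^{-a(1-y)},\qquad j\ge0.\tag{11}$$

One has $\Phi_j\ge1/n$, and $\Phi_j=1$ for $j\ge aL$. Since $y^j\pi_j(\lambda)\le e^{-(1-y)\lambda}$, inequality (10) gives $\pi_j(\lambda)\le\Phi_jw(\lambda)$.

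We claim that there are real numbers $g_j$ such that

$$|g_j|\le\omega\sqrt{n/\Phi_j},\qquad\Big|\sum_{j\ge0}g_j\pi_j(\lambda)-e^{-r\lambda}\Big|\le\omega\,w(\lambda)\quad\text{for all }\lambda\ge0.\tag{12}$$

Let $\Delta$ be a finitely supported signed measure on $[0,\infty)$ with $\int w\,d|\Delta|\le1$. Set

$$f(z)=\int e^{-z\lambda}\,d\Delta,\qquad\Delta_j=\int\pi_j\,d\Delta,\qquad\kappa=1+\sum_j\sqrt{n/\Phi_j}\,|\Delta_j|.$$

By (10), $|f(z)|\le n^{-a\min\{\operatorname{Re}z,r\}}$ on $\mathbb H$. On $D$, the expansion $f(z)=\sum_j\Delta_j(1-z)^j$ and (11) give

$$|f(z)|\le\kappa\,n^{-1/2-a(1-|z-1|^2)/2}.$$

Unless $f\equiv0$, the pair $(a,L^{-1}\log(|f|/\kappa))$ is therefore feasible for $r$. In either case $|f(r)|\le\kappa\omega$.

Now let $g$ range over the box defined by the first condition in (12). This box is convex and compact in the product topology, and $g\mapsto\sum_jg_j\Delta_j$ is continuous on it. The minimax theorem (Sion, 1958) yields

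$$\min_g\sup_\Delta\Big\{f(r)-\sum_jg_j\Delta_j\Big\}=\sup_\Delta\{f(r)-\omega(\kappa-1)\}\le\omega.$$

Taking for $\Delta$ the point masses $\pm1/w(\lambda)$ at $\lambda$ proves the claim. The properties of $\Phi_j$ also give

$$|g_j|\le n\omega,\qquad\sum_jg_j^2\pi_j(\lambda)\le(L+2)\,n\omega^2w(\lambda).$$

*Step 2: one frequency.* Fix $k\le\tau+1$ and $r\in[1,\rho]$, and let

$$F=F_k(r)=\sum_ip_i\frac{\lambda_i^k}{k!}e^{-r\lambda_i}\le1.$$

For $\mu\in[1/n,1]$, apply Step 1 with $r'=1+(r-1)/\alpha$ in place of $r$. Since $r/r'\ge\alpha$, Lemma 1 gives $\omega\le e^5\sqrt{\mu\varepsilon}$. Define

$$h(j+k+1)=\frac{(j+k+1)!}{j!\,k!}\,\alpha^jg_j\quad(j\ge0),\qquad h(0)=\cdots=h(k)=0,$$

and put $\widehat F_\mu=n^{-1}\sum_jh(j)\ell_j$. We use the three facts

$$\frac{(j+k+1)!}{j!}\pi_{j+k+1}(\lambda)=\lambda^{k+1}\pi_j(\lambda),\qquad\alpha^j\pi_j(\lambda)=e^{-\lambda/L}\pi_j(\alpha\lambda),\qquad\sup_j\frac{(j+k+1)!}{j!}\alpha^j\lesssim1.$$

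Since $1/L+\alpha r'=r$, Step 1 gives

$$|\mathbb E\widehat F_\mu-F|\le\omega(L^k+F/\mu),\qquad\operatorname{Var}\widehat F_\mu\lesssim\omega^2(L^k+F/\mu),\qquad\sup_j|h(j)|/n\lesssim\omega.$$

Hence there is a deterministic $\delta=L^C\sqrt\varepsilon$ with the following property. Outside a negligible event, $|\widehat F_\mu-F|\le\delta\sqrt\mu$ for every $\mu\in\{1,\frac12,\frac14,\ldots\}$ with $\mu\ge\max\{F,1/n\}$.

We now choose $\mu$ from the data. Start at $\mu=1$, and halve $\mu$ as long as

$$\widehat F_\mu+\delta\sqrt\mu\le\mu/2\qquad\text{and}\qquad\mu/2\ge1/n.$$

Let $\widehat F$ be the positive part of the last estimate. Outside the negligible event, induction shows that $F\le\mu$ at every level visited. At the last level, either $F+2\delta\sqrt\mu>\mu/2$ or $\mu<2/n$. In both cases $\sqrt\mu\le2\sqrt F+8\delta$. Therefore

$$|\widehat F-F|\lesssim\sqrt{\varepsilon F}+\varepsilon.\tag{13}$$

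By Cauchy–Schwarz, bounds of the form (13) are preserved under nonnegative linear combinations whose total weight is $\lesssim1$. Also, (13) implies $(\widehat F^{1/2}-F^{1/2})^2\lesssim\varepsilon$.

*Step 3: the event and its complement.* For a set $B$ of frequencies, put $\bar U(B)=\sum_ip_i\sum_{k\in B}\pi_k(\rho\lambda_i)$. Since $\bar U(\{k\})=\rho^kF_k(\rho)$, Step 2 estimates $\bar U(B)$ with accuracy (13) for every $B\subset\{0,\ldots,\tau\}$. For the remaining frequencies, differentiation in $\rho$ gives

$$\bar U(\{\tau+1,\tau+2,\ldots\})=T+(\tau+1)\int_1^\rho r^\tau F_{\tau+1}(r)\,dr,\qquad T=\sum_ip_i\sum_{k>\tau}\pi_k(\lambda_i).$$

A Riemann sum with $n$ nodes approximates the integral with error $\lesssim1/n$, and Step 2 applies at all the nodes simultaneously.

The term $T$ has the unbiased estimator $n^{-1}\sum_iN_{i,n}\mathbb 1\{N_{i,n}\ge\tau+2\}$. To check that it satisfies (13), split the species into two groups.

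- The species with $\lambda_i\ge1$ have total mass at most $CT$. Their contribution to the sum is a Poisson variable minus a sum of independent bounded terms, and both have variance at most $CnT$.
- For $\lambda_i<1$, the second moment of each term is at most $C$ times its mean. Truncating these terms at $L^2$ changes the sum only on a negligible event, and changes its mean by less than one.

Bernstein's inequality and the Poisson tail bound now give (13) for $T$. We thus have nonnegative estimators $\widetilde U(A)$ and $\widetilde U(A^c)$ of $\bar U(A)$ and $\bar U(A^c)$, both with accuracy (13).

*Step 4: the random target.* Consider the counts at sample size $s$, and let $B$ be $A$ or $A^c$. There are at most $s$ species with $sp_i>L^3$, and each has frequency at most $\tau$ with probability at most $e^{-L^3/2}$. The other species contribute to $U_s(B)$ independent terms bounded by $L^3/s$, with total variance at most $L^3\bar U(B)/s$. So, outside a negligible event,

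$$|U_s(B)-\bar U(B)|\lesssim\sqrt{\bar U(B)/n}+1/n.\tag{14}$$

Put $z_B=\min\{\widetilde U(B),1\}+1/n$ and $q=z_A/(z_A+z_{A^c})$. By Step 3 and (14), $(U_s(B)^{1/2}-z_B^{1/2})^2\lesssim\varepsilon$ outside a negligible event. Finally,

$$\mathrm{kl}(U_s(A),q)=d(U_s(A),z_A)+d(U_s(A^c),z_{A^c})-d(1,z_A+z_{A^c}).$$

By (8), this is $\lesssim\varepsilon$ outside a negligible event, and it is always at most $CL$. Hence $R_{n,m}(A)\lesssim\varepsilon$.

### Proof of Theorem 1: lower bound

*Step 5: a bound of order $1/s$.* Take two species with fixed labels, the first having mass $1/s$ or $2/s$, and reveal all $s$ observations. Under both alternatives, the first species is seen exactly $\tau$ times with probability bounded away from zero. Given this event, the sample has the same law under both, while $U_s(A)$ equals $1/s$ or $2/s$. By (8),

$$R_{n,m}(A)\ge c/s\gtrsim1/n.$$

We may therefore assume that $n\varepsilon\ge L^{C_1}$, with $C_1$ as large as we wish.

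*Step 6: from a subharmonic function to a perturbation.* Let $\varphi(z)=1+\alpha(z-1)$, $\rho_1=\varphi(\rho)$ and $\gamma=1+1/(2L)$. Since $\alpha\rho\le\rho_1\le\rho$, Lemma 1 provides a pair $(a,u)$, feasible for $\rho_1$, with objective at most $\beta(\rho)+11/L$. Set

$$\omega=n^{u(\rho_1)},\qquad\mu=n^{-a\rho_1}\in[1/n,1].$$

Then $\omega^2/\mu\ge e^{-11}\varepsilon$.

We use the theorem of Ohsawa and Takegoshi (1987) in the following form. *There is an absolute constant $C_0$ such that, for every subharmonic $\phi$ on the unit disc with $\phi(0)>-\infty$, some holomorphic $G_0$ on the disc satisfies $G_0(0)=e^{\phi(0)/2}$ and $\int|G_0|^2e^{-\phi}\le C_0$.* The integral is with respect to area.

Transport $2Lu$ to the disc by $\zeta(z)=(z-\rho_1)/(z+\rho_1)$, apply the theorem, and put $G=(G_0\circ\zeta)\,\zeta'$. Then

$$G(\rho_1)=\frac{\omega}{2\rho_1},\qquad\int_{\mathbb H}|G|^2n^{-2u}\le C_0.$$

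By the mean value inequality, $|G(z)|\le CL\sup n^u$, where the supremum is over the disc of radius $1/(4L)$ centred at $z$, provided this disc lies in $\mathbb H$. The right sides of (3) and (4) are symmetric under conjugation. So we may replace $G$ by $\{G(z)+\overline{G(\bar z)}\}/2$ without affecting $G(\rho_1)$ or the bounds derived below. Define

$$f(z)=G(\varphi(z))\,\frac{(z-\rho)^\tau}{(z+\rho)^{\tau+2}}.$$

If $\operatorname{Re}z\ge-1/(2L)$, then $\operatorname{Re}\varphi(z)\ge1/(2L)$. If $|z-1|=\gamma\sqrt y$ with $0<y\le1$, then $|\varphi(z)-1|\le\{1-1/(2L)\}\sqrt y$. Consequently (3) and (4) give

$$|f(z)|\lesssim\begin{cases}|z+\rho|^{-2},&\operatorname{Re}z\ge-1/(2L),\\ \mu\,|z+\rho|^{-2},&\operatorname{Re}z=\rho,\\ n^{-1/2-a(1-y)/2},&|z-1|=\gamma\sqrt y.\end{cases}$$

The first bound shows that $f$ is the Laplace transform of a real continuous function $\Delta$ on $[0,\infty)$. Inversion along the lines $\operatorname{Re}z=-1/(2L)$ and $\operatorname{Re}z=\rho$ yields

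$$|\Delta(\lambda)|\lesssim\nu(\lambda):=\min\{e^{-\lambda/(2L)},\ \mu e^{\rho\lambda}\}.\tag{15}$$

Up to sign, the numbers $\Delta_j=\int\pi_j\Delta\,d\lambda$ are the Taylor coefficients of $f$ at $1$. Cauchy's estimate, optimized over $y$, gives $n\Delta_j^2\lesssim\gamma^{-2j}\Phi_j$, with $\Phi_j$ as in (11).

Let $\nu_j=\int\pi_j\nu\,d\lambda$. Since $\nu(\lambda)=e^{-\lambda/(2L)}$ for $\lambda\ge aL$,

$$\nu_j\ge\gamma^{-j-1}\sum_{i\le j}\pi_i(\gamma aL)\gtrsim\gamma^{-j}\Phi_j.$$

Indeed, for $j\ge aL$ the sum is bounded away from zero, because $\gamma aL\le j+1/2$. For $j<aL$, its last term is at least $e^{-1/2}\pi_j(aL)$, which is $\gtrsim\Phi_j=(aL/j)^je^{j-aL}$ by Stirling's formula. It follows that

$$\sum_{j\ge0}n\Delta_j^2/\nu_j\lesssim\sum_{j\ge0}\gamma^{-j}\lesssim1.\tag{16}$$

Finally, $\int\pi_k(\rho\lambda)\Delta\,d\lambda=(-\rho)^kf^{(k)}(\rho)/k!$, and $f$ has a zero of order $\tau$ at $\rho$. Writing $\pi_A=\sum_{k\in A}\pi_k$, we obtain

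$$\Big|\int\pi_A(\rho\lambda)\Delta(\lambda)\,d\lambda\Big|=\frac{\rho^\tau G(\rho_1)}{(2\rho)^{\tau+2}}\gtrsim\omega.\tag{17}$$

*Step 7: two priors.* Let $\nu^\pm=L^{-3}(\nu\pm\eta\Delta)$, where $\eta=L^{-C_2}$. By (15) and (16), we can choose $C_2$ so that $\eta|\Delta|\le\nu/2$ and $8\eta^2\sum_jn\Delta_j^2/\nu_j\le1/2$.

Under the prior with sign $\pm$, draw a Poisson process $(\lambda_i)$ on $(0,\infty)$ with intensity $n\nu^\pm(\lambda)\,d\lambda/\lambda$. Each point gives a *small* species of mass $\lambda_i/n$. Their total mass $S$ has mean at most $3/L^2$. If $S\le1/2$, add one species of mass $1-S$. Otherwise use a population with a single species. All labels are independent and uniform on $[0,1]$.

The total variation distance between the laws $\mathrm{Bin}(n,S)$ and $\mathrm{Poi}(nS)$ is at most $S$ (Barbour and Hall, 1984). At a cost $o(1)$ in total variation, the counts of the small species may therefore be treated as conditionally independent Poisson variables. This applies separately at sample sizes $n$ and $s$.

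At size $n$, the numbers of small species seen $j+1$ times, for $j\ge0$, are then independent Poisson variables with means $n(j+1)^{-1}\int\pi_j\nu^\pm d\lambda$. The Kullback–Leibler divergence between their two joint laws is at most $8\eta^2\sum_jn\Delta_j^2/\nu_j\le1/2$. Given these numbers, the law of the sample does not depend on the sign. By Pinsker's inequality, the two laws of $(X_1,\ldots,X_n)$ are at total variation distance at most $1/2+o(1)$.

At size $s$, the large species has frequency above $\tau$ with probability tending to one. So the law of $U_s(A)$ is within $o(1)$ of a compound Poisson law whose mean and variance are

$$M_\pm=\int\pi_A(\rho\lambda)\nu^\pm d\lambda\lesssim\mu,\qquad\frac1n\int\lambda\,\pi_A(\rho\lambda)\nu^\pm d\lambda\lesssim\frac\mu n.$$

For these bounds, use $e^{-\rho\lambda}\nu(\lambda)\le\mu$ on $[0,2L]$ and $\nu\le1$ beyond.

Let $\Gamma=|M_+-M_-|$. Then $\Gamma\lesssim\mu$, and $\Gamma\gtrsim\omega$ by (17). The ratio of either variance to $\Gamma^2$ is thus $\lesssim1/(n\varepsilon)$. If $C_1$ is large enough, Chebyshev's inequality gives $|U_s(A)-M_\pm|\le\Gamma/4$ with probability $1-o(1)$.

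Any estimator $q$ defines a test between the priors, by selecting the nearer of $M_+$ and $M_-$. Under one of the priors, therefore, $|q-M_\pm|\ge\Gamma/2$ with probability at least $1/4-o(1)$. With probability at least $1/4-o(1)$ we then have both $|q-U_s(A)|\ge\Gamma/4$ and $U_s(A)\lesssim\mu$. By (8), the Bayes risk of $q$ is $\gtrsim\omega^2/\mu\gtrsim\varepsilon$, and so is its worst–case risk. □

### Proof of Theorem 2

*(i)* The bound $\rho/(2\rho-1)$ was obtained in the proof of Lemma 1. The feasible pair $(0,-\operatorname{Re}(1/z))$ gives the bound $2/\rho$.

Let $\chi_a$ equal the right side of (4) on $D$, and $-\operatorname{Re}(1/z)$ elsewhere in $\mathbb H$. It is continuous, and by (9) it dominates every feasible $u$. Evaluating this bound and (3) at $z=\rho$, we get

$$-2u(\rho)-a\rho\ge\begin{cases}\max\{a\rho,\ 1-a\rho(\rho-1)\},&\rho\le2,\\ \max\{a\rho,\ 2/\rho-a\rho\},&\rho\ge2.\end{cases}$$

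The right side is at least $1/\rho$, which proves $\beta(1)=1$. For $\rho>1$ it equals $1/\rho$ only at $a_0=\rho^{-2}$, so it remains to improve the bound for $a$ near $a_0$.

On the circle $|z-\rho|=t$, with $t$ small,

$$\chi_{a_0}(z)=-\frac1\rho+\frac{\min\{\rho-1,1\}}{\rho^2}\operatorname{Re}(z-\rho)+O(t^2).$$

This also holds at $\rho=2$, where the two formulas for $\chi_{a_0}$ have the same gradient. Bound $u$ by $\chi_a$ on the left half of the circle and by $-a\rho$ on the right half. At $a=a_0$, the average of these bounds is at most $-1/\rho-ct+O(t^2)$, with $c>0$. This is below $-1/\rho$ for a small fixed $t$.

The average is continuous in $a$, and it dominates $u(\rho)$ by subharmonicity. Hence the objective exceeds $1/\rho$ by a fixed amount for all $a$ near $a_0$, and $\beta(\rho)>1/\rho$.

*(ii)* Put $b=1/2+2/\pi$, so that $2/b=4\pi/(4+\pi)$. Consider

$$\Psi(\zeta)=\frac\zeta2+\frac2\pi\arctan\zeta,\qquad\Psi'(\zeta)=\frac{\zeta^2+2b}{2(\zeta^2+1)}.$$

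This is the Schwarz–Christoffel map of $\mathbb H$ onto a domain $\Omega=\mathbb H\setminus\{1+iy:|y|\ge Y\}$, for some $Y>0$. The boundary points $it$ go to the imaginary axis when $|t|<1$. They go to the left sides of the two slits when $1<|t|<\sqrt{2b}$, and to the right sides when $|t|>\sqrt{2b}$. Also $\Psi(1)=1$ and $\Psi'(0)=b$.

For $\xi\in\Omega$, write $\zeta=\Psi^{-1}(\xi)$ and define the harmonic functions

$$H(\xi)=\frac2\pi\operatorname{Re}\arctan\zeta,\qquad Q(\xi)=\operatorname{Re}\frac1{b\zeta}.$$

The function $H$ takes values in $[0,1]$, equals $0$ on the imaginary axis and equals $1$ on the slits. The function $Q$ is positive, vanishes on the boundary away from $0$, and is bounded outside any neighbourhood of $0$. Moreover,

$$H(1)=\tfrac12,\quad Q(1)=\tfrac1b,\qquad H(\xi)=O(|\xi|),\quad Q(\xi)=\operatorname{Re}(1/\xi)+O(|\xi|)\quad(\xi\to0).\tag{18}$$

*Lower bound on $\beta$.* For a feasible pair and large $\rho$, consider on $\rho\Omega\setminus D$ the subharmonic function

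$$u(z)+a\rho\,H(z/\rho)+(1-C/\rho)\,\rho^{-1}Q(z/\rho).$$

It is bounded above. By (3), its upper limits are nonpositive on the slits and on the imaginary axis away from $0$. By (4), (18) and $a\rho\le1$, the same holds on $|z-1|=1$ if $C$ is a large enough absolute constant. The maximum principle, applied at $z=\rho$, gives

$$-2u(\rho)-a\rho\ge\frac2{b\rho}\Big(1-\frac C\rho\Big).$$

*Upper bound on $\beta$.* Let $V=-Q-H/b^2$, extended continuously to the slits by the value $-1/b^2$. Writing $\xi=x+iy$ and differentiating, we find

$$V_x-iV_y=(b\zeta)^{-2}.$$

At the boundary point $\zeta=it$ this gives $V_x=-(bt)^{-2}$, which is larger on the right side of a slit than on the left side. So $V$ is subharmonic across the slits. Their tips are removable because $V$ is continuous, and hence $V$ is subharmonic on $\mathbb H$.

For $y>0$, the point $\zeta$ lies in the first quadrant, so $V_y>0$. By symmetry, $V$ is nondecreasing in $|y|$. Fix $x\ne1$ and let $y\to\infty$. Then $\zeta\to i$ if $x<1$, and $\zeta\to\infty$ if $x>1$. Since $H=x-\operatorname{Re}\zeta/2$, in both cases $Q\to0$ and $H\to\min\{x,1\}$. By monotonicity and continuity,

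$$V\le-b^{-2}\min\{x,1\}\qquad\text{on }\mathbb H.$$

Take $a=(b\rho)^{-2}$ and $u(z)=\rho^{-1}V(z/\rho)-C\rho^{-2}$. The last display gives (3). On $D$, (18) gives $\rho^{-1}V(z/\rho)\le-1/2+O(\rho^{-2})$, so (4) holds for large enough $C$. The objective of this pair is

$$\frac2\rho\Big(\frac1b+\frac1{2b^2}\Big)-\frac1{b^2\rho}+\frac{2C}{\rho^2}=\frac2{b\rho}+O(\rho^{-2}).\qquad\square$$

### Proof of Proposition 3

Take $\lfloor n/L^2\rfloor$ species of mass $\lambda/n$, where $\lambda=L/\rho^2$, and give the remaining mass to one species. The small species have total mass $S\le1/L$. As in Step 7, their counts may be treated as independent Poisson variables at a cost $o(1)$ in total variation. With probability tending to one, the large species contributes an exponentially small amount to (7).

Each small species contributes to $n\check U_{n+m}(0)$ a bounded term with mean $\lambda e^{-\rho\lambda}$ and second moment

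$$\sum_{j\ge1}j^2(\rho-1)^{2j-2}\pi_j(\lambda)\ge\lambda e^{-\rho(2-\rho)\lambda}.$$

The squared mean is of smaller order than this. So their total contribution to (7) has mean $\bar U=Sn^{-1/\rho}$ and standard deviation $\varsigma\gtrsim n^{-1/\rho}$. Since $n\varsigma\to\infty$, the central limit theorem shows that $\check U_{n+m}(0)\ge\bar U+\varsigma$ with probability at least $1/10$ for large $n$.

By (14), $U_s(0)=\bar U+o(\varsigma)$ outside a negligible event. With probability bounded away from zero, the truncated estimator therefore exceeds $U_s(0)\lesssim n^{-1/\rho}$ by an amount $\gtrsim n^{-1/\rho}$. The conclusion follows from (8). □

### Proof of Proposition 4

Let $\mathcal F_j$ be generated by $X_1,\ldots,X_j$. Let $K_j$ be the number of species in this sample, and $\ell_{i,j}$ the number with frequency $i$. Put

$$W_{0,j}=\theta+\sigma K_j,\qquad W_{i,j}=(i-\sigma)\ell_{i,j}\quad(i\ge1).$$

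Then $Z_j=\sum_{i\le\tau}W_{i,j}/(\theta+j)$ is the predictive probability of drawing a species with frequency at most $\tau$. It is the conditional expectation of a decreasing process, and hence a supermartingale.

For $n\le j\le s$, let $M_j=\mathbb E[U_s(A)\mid\mathcal F_j]$. By exchangeability, the draw $X_{s+1}$ can be moved to position $j+1$. If it falls on a species of frequency $i$, the number of further visits to that species in $s-j$ draws is beta–binomial with parameters $i+1-\sigma$ and $\theta+j-i+\sigma$. Therefore

$$M_j=\frac1{\theta+j}\sum_{i\le\tau}c_{i,j}W_{i,j},$$

with nonrandom coefficients $c_{i,j}\in[0,1]$.

For $j=n$, these beta–binomial laws converge to negative binomial laws with full support. So for large $n$ all the $c_{i,n}$ lie in some interval $[c,1-c]$ with $c>0$. This gives $M_n\ge cZ_n$ and $1-M_n\ge c$.

The draw $X_{j+1}$ changes $W_{0,j},\ldots,W_{\tau,j}$ by bounded amounts, and it changes them at all with conditional probability at most $Z_j$. Thus $\operatorname{Var}(M_{j+1}\mid\mathcal F_j)\le CZ_j/j^2$. Given $\mathcal F_s$, the variable $U_s(A)$ is either zero or beta distributed with parameters summing to $\theta+s$ (Pitman, 1996). Its conditional variance is therefore at most $Z_s/(\theta+s+1)$. Adding the variances of the martingale increments, we obtain

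$$\operatorname{Var}(U_s(A)\mid\mathcal F_n)\le CZ_n/n.$$

Since $M_n=\widehat U_{n+m}(A)$ and $\mathrm{kl}(x,q)\le(x-q)^2/\{q(1-q)\}$, the first assertion follows.

For the second, take the uniform population on $\lfloor n/\lambda\rfloor$ species, with $\lambda$ fixed. In probability,

$$U_s(A)\to\pi_A(\rho\lambda),\qquad K_n/n\to(1-e^{-\lambda})/\lambda.$$

On the other hand, $M_n\ge c(\theta+\sigma K_n)/(\theta+n)$. For large $\lambda$ one has $\pi_A(\rho\lambda)<c\sigma(1-e^{-\lambda})/\lambda$, so the risk stays bounded away from zero. □
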